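# Optimal estimation for cointegrated continuous-time state space models observed at low frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the cointegration space of a Lévy-driven continuous-time ARMA (MCARMA) process can be estimated from $n$ observations at a fixed distance $h$. Suppose that the autoregressive order is $p$ and that the driver has about $a\log(1/\varepsilon)$ jumps larger than $\varepsilon$ per unit of time. Up to logarithms, the optimal rate is then $n^{-1/2-1/\min(aph,2)}$. For $aph<2$, a range that occurs for gamma and variance gamma drivers, this is polynomially faster than the rate of quasi-maximum likelihood, and local-to-unity parameters can be estimated consistently. One estimator attains the rate without knowledge of the driver, the short-run parameters, the order or the cointegration rank. The lower bound holds even when all of these are known. For $aph>2$ the rate $n^{-1}$ is exact. There we also find the efficiency bound for two-sided drivers and attain it adaptively.

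*Keywords:* Adaptive estimation, cointegration, local asymptotic mixed normality, MCARMA process, minimax rate, state space model, variance gamma process.

## 1 Introduction

Let $L$ be an $\mathbb R^m$-valued Lévy process with mean zero and finite variance. We consider the $\mathbb R^d$-valued output $Y$ of the state space model
$$dX(t)=AX(t)\,dt+B\,dL(t),\qquad Y(t)=\mu+CX(t),\tag{1.1}$$
where $A=\operatorname{diag}(A_1,A_2)\in\mathbb R^{N\times N}$, $C=(C_1,C_2)$, $C_1\in\mathbb R^{d\times c}$ and $A_2$ is stable. If $A_1=0$, then $Y$ is the sum of $c$ Lévy trends and a stationary process, and its cointegration space is $(\operatorname{span}C_1)^\perp$. Fasen-Hartmann and Scholz [6] show that these are the cointegrated MCARMA processes. In [7] they estimate the model from $Y(h),\dots,Y(nh)$ by Gaussian quasi-maximum likelihood (QML) and obtain the classical rate $n^{-1}$ for the cointegration space.

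Lévy drivers are used because the data are not Gaussian, yet QML sees only second moments. The aim of this paper is to find out what the best possible procedure achieves. The answer depends on the single number
$$\gamma=a\,p\,h,\qquad a=\lim_{\varepsilon\to0}\frac{\nu(\|z\|>\varepsilon)}{\log(1/\varepsilon)},$$
where $\nu$ is the Lévy measure, $p$ is the autoregressive order, and $a=\infty$ if there is a non-singular Brownian part. Under the assumptions of Section 2 we prove the following.

* If $\gamma<2$, the optimal rate is $n^{-1/2-1/\gamma}$, up to logarithms. The same rate holds for the roots near unity.
* If $\gamma=2$, the optimal rate is $n^{-1}$, up to logarithms.
* If $\gamma>2$, the optimal rate is exactly $n^{-1}$. For two-sided drivers with four moments we identify the optimal mixed normal limit and attain it. It improves on the Gaussian limit whenever the equilibrium error is not Gaussian.

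Elliott [5] showed that standard inference on cointegration breaks down for roots at a distance of order $1/n$ from unity, a distance that cannot be estimated consistently in regular models; see also Duffy and Simons [4]. In (1.1) it can be estimated consistently if $\gamma<2$, and it cannot if $\gamma>2$.

Gaussian optimality theory for cointegration is due to Phillips [20]. Adaptive estimators were constructed by Jeganathan [14] and Hodgson [11], and semiparametrically optimal rank tests by Hallin, van den Akker and Werker [9] and Zhou [26]. These works require iid innovations that can be recovered from the data and have finite Fisher information. In (1.1) the state is hidden for $p>1$, and the linear innovations are only uncorrelated (Schlemm and Stelzer [23]).

Singular densities are known to give fast rates for iid data (Ibragimov and Has'minskii [12]). For time series, Davis and McCormick [2], Nielsen and Shephard [19] and Brockwell, Davis and Yang [1] obtain fast rates for scalar first-order autoregressions by using a boundary of the support of the noise. Here there need be no boundary, and the noise cannot be recovered. For scalar self-decomposable laws, $a$ is the smoothness index of Sato and Yamazato [22].

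The fast rate has a simple origin. A time window of length $ph$ contains no jump larger than $\varepsilon$ with probability about $\varepsilon^\gamma$. Hence a few of the $n$ windows follow the noise-free dynamics up to an error of about $n^{-1/\gamma}$. Since the trends have size $\sqrt n$, these windows determine $\operatorname{span}C_1$ up to $n^{-1/2-1/\gamma}$. The work lies in finding them without knowing the dynamics, and in proving that the far more numerous shorter quiet windows do not improve the rate.

Section 2 introduces the model and the estimator. Section 3 derives its rate, and Section 4 proves that the rate is optimal. Section 5 treats efficiency for $\gamma>2$, and Section 6 concludes. Auxiliary results are collected in the appendix.

**Notation.** We use Euclidean and Frobenius norms. We write $(x;y)$ for stacked vectors or matrices, $\mathbf 1\otimes x$ for $p$ stacked copies of $x$, $M^+$ for the Moore–Penrose inverse and $\sigma_{\min}(M)$ for the smallest singular value. The large constant $\mathfrak C$ and the small constant $\eta>0$ may change between occurrences.

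## 2 Model and estimator

### 2.1 The model

Let $0<c<d$, $r=d-c$, $X=(X_1;X_2)$ and $B=(B_1;B_2)$. The process $X_2$ is stationary, and $X_1(0)$ is independent of $L$. With $Y_k=Y(kh)$, $X_k=X(kh)$ and $F=e^{Ah}=\operatorname{diag}(F_1,F_2)$,
$$X_k=FX_{k-1}+\xi_k,\qquad \xi_k=\int_{(k-1)h}^{kh}e^{A(kh-s)}B\,dL(s),$$
and the $\xi_k$ are iid. Let $\mathcal F_k=\sigma(X_1(0),\xi_j:j\le k)$.

The matrices $A_2,B,C_2$ and the law of $L$ are fixed. The long-run parameter $\vartheta=(A_1,C_1,\mu)$ varies near $\vartheta^0=(0,C_1^0,\mu^0)$. A sequence $\vartheta_n\to\vartheta^0$ is *local* if $nhA_{1,n}$ converges to some matrix $\Gamma$. We usually suppress the index $n$.

**Assumption A.** At $\vartheta^0$ the following hold.

* (A1) $\mathbb EL(1)=0$ and $\mathbb E\|L(1)\|^2<\infty$.
* (A2) The eigenvalues of $A_2$ have negative real parts, and $(A,B)$ is controllable.
* (A3) $N=pd$, and $\mathcal O=(C;CF;\dots;CF^{p-1})$ is non-singular.

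We say that $\nu$ has *polar form* if, in the coordinates $z=\rho\theta$ with $\|\theta\|=1$,
$$\nu(dz)=\kappa(\rho,\theta)\frac{d\rho}\rho\,\sigma(d\theta),\qquad \sup_{\|t\|=1}\sigma(|t^{\mathsf T}\theta|\le\varepsilon)\le\mathfrak C\varepsilon^\eta,$$
for a probability measure $\sigma$. The last inequality holds if $m=1$ or if $\sigma$ has a bounded density.

**Assumption B.** One of the following holds.

* (B1) $L$ has a non-singular Gaussian part. We put $a=\infty$.
* (B2) $\nu$ has polar form and $\inf_\theta\kappa(\rho,\theta)\to\infty$ as $\rho\to0$. We put $a=\infty$.
* (B3) $L$ has no Gaussian part, $\nu$ has polar form, and $|\kappa(\rho,\theta)-a|\le\mathfrak C\rho^\eta$ for $\rho\le1$ and some $a\in(0,\infty)$. The total variation of $\kappa(\cdot,\theta)$ and $\int_1^\infty\kappa(\rho,\theta)\,d\rho/\rho$ are bounded in $\theta$.

Both assumptions are in force throughout, and $\gamma=aph$. The symbol $a'$ denotes $a$ under (B3), and an arbitrarily large finite number otherwise.

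**Remark 2.1.**

(i) In the standard representation of an MCARMA process of autoregressive order $p$ (Marquardt and Stelzer [17]) one has $(C;CA;\dots;CA^{p-1})=I_N$. Hence $\det\mathcal O$ is a non-zero analytic function of $h$, and (A3) excludes only a discrete set of sampling distances. Both simulation designs in [7] have $N=2d$.

(ii) Normal inverse Gaussian processes satisfy (B2). Centred gamma, bilateral gamma and non-degenerate multivariate variance gamma processes satisfy (B3). If the gamma clock of a variance gamma process has shape $s$ at time one, then $a=2s$. For example, $p=2$ and $sh=1/4$ give $\gamma=1$ and the rate $n^{-3/2}$.

We estimate the two basis-free matrices
$$P=C_1C_1^+,\qquad \Xi=C_1(F_1-I_c)C_1^+.$$
The matrix $I_d-P$ projects onto the cointegration space, which for $A_1\neq0$ is the quasi-cointegration space of [4]. The matrix $\Xi$ measures the distance of the trends from exact unit roots.

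### 2.2 The sampled autoregression

For a trial order $p'$ and $(\Psi,\Psi_0)\in\mathbb R^{d\times p'd}\times\mathbb R^d$, define the residuals
$$e_k(\Psi,\Psi_0)=Y_{k+p'}-\Psi\,(Y_k;\dots;Y_{k+p'-1})-\Psi_0,\qquad 1\le k\le n-p'.$$

**Lemma 2.2.**

(a) Let $p'=p$ and $\Phi=CF^p\mathcal O^{-1}$. Then $e_k(\Phi,0)$ is an affine function of $\xi_{k+1},\dots,\xi_{k+p}$, and the companion matrix of $\Phi$ is $\mathcal OF\mathcal O^{-1}$.

(b) Let $\Lambda_j$ be the coefficient of $\xi_{k+p'-j}$ in $e_k(\Psi,\Psi_0)$, $j\ge0$. If $j<p$ or $p'<p$, then $\|\Lambda_j^{\mathsf T}t\|\ge\eta_j\|t\|$ for all $t\in\mathbb R^d$, with $\eta_j>0$ independent of $\Psi$.

*Proof.* (a) The coefficient of $X_k$ is $CF^p-\Phi\mathcal O=0$, and $\mathcal OF=(CF;\dots;CF^p)$.

(b) For $j<p$ we have $\Lambda_j=(*,\dots,*,I_d,0,\dots,0)\mathcal O$, so $\eta_j=\sigma_{\min}(\mathcal O)$ works. If $p'<p$ and $j>p'$, then $\Lambda_j=\Lambda_{p'}F^{j-p'}$. ∎

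### 2.3 The estimator

Only an upper bound $\bar p\ge p$ is assumed known. Put $K=\lceil\log n\rceil$.

1. Let $\hat c$ be the number of eigenvalues of the sample covariance matrix of $Y_1,\dots,Y_n$ that exceed $\sqrt n$.
2. For each $1\le p'\le\bar p$, minimise the $K$-th smallest of the numbers $\|e_k(\Psi,\Psi_0)\|$ over $\|(\Psi,\Psi_0)\|\le n$. Call $p'$ *accepted* if the minimum is at most $n^{-1/2}/\log n$.
3. If some order is accepted, let $\hat p$ be the smallest one and let $(\hat\Phi,\hat\Phi_0)$ be a minimiser for it. Take a basis matrix of the invariant subspace of the companion matrix of $\hat\Phi$ that belongs to its $\hat c$ eigenvalues of largest modulus. Let $\hat C_1$ be the first $d$ rows of this basis, and let $\hat F_1$ represent the companion matrix on the subspace. Put $\hat P=\hat C_1\hat C_1^+$ and $\hat\Xi=\hat C_1(\hat F_1-I)\hat C_1^+$.
4. If no order is accepted, let $\hat P$ project onto the first $\hat c$ principal components, and put $\hat\Xi=0$.

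Where a step is not well defined, any value may be used. Step 2 is Rousseeuw's [21] least median of squares with the median replaced by an extremely low quantile. Step 4 is the estimator of Harris [10].

## 3 Rate of convergence of the estimator

Put $\varepsilon_n=(\log n/n)^{1/\gamma}$. Let $r_n=n^{-1/2}\varepsilon_n$ if $\gamma<2$, and $r_n=n^{-1}$ if $\gamma\ge2$.

**Theorem 3.1.** Along every local sequence, $\mathbb P(\hat c=c)\to1$ and
$$\|\hat P-P\|+\|\hat\Xi-\Xi\|=O_p(r_n).$$
If $\gamma<2$, then also $\mathbb P(\hat p=p)\to1$ and $\hat\Phi-\Phi=O_p(\varepsilon_n)$.

**Corollary 3.2.** If $\gamma<2$, then $n\hat\Xi\to C_1^0\Gamma(C_1^0)^+$ in probability.

### 3.1 Proof of Theorem 3.1

The first lemma shows that a window containing a large jump rarely has a small residual, whatever coefficients are used.

**Lemma 3.3.** Let $\gamma<2$, $p'=p$ and $0<\varepsilon\le R\le1$. Uniformly in $(\Psi,\Psi_0)$,
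$$\mathbb P\big(\|e_k(\Psi,\Psi_0)\|\le\varepsilon,\ L\text{ has a jump of norm}>R\text{ in }(kh,(k+p)h]\ \big|\ \mathcal F_k\big)\le\mathfrak C\varepsilon^\gamma(\varepsilon/R)^\eta .$$

*Proof.* We are in case (B3), and
$$\nu(\|z\|>R)=a\log(1/R)+O(1),\qquad R\le1.\tag{3.1}$$
Given $\mathcal F_k$, the residual is a constant plus $\sum_{j<p}\Lambda_j\xi_{k+p-j}$. Split $(R,\infty)$ into the shells $(R_i,2R_i]$ with $R_i=2^iR<1/2$ and one last unbounded shell $(R_i,\infty)$ with $R_i\in[1/2,1]$. Let $Q_i$ be the intensity measure on $\mathbb R^d$ of the contributions to the residual made by jumps in shell $i$.

Restricted to this shell, $\kappa(\rho,\theta)/\rho$ has integral at most $\mathfrak C$ and total variation at most $\mathfrak C/R_i$. Its Fourier transform at $x$ is therefore bounded by $\mathfrak C\min(1,(R_i|x|)^{-1})$. Put $x=t^{\mathsf T}\Lambda_je^{As}B\theta$ and integrate over $(s,\theta)$. Lemmas 2.2(b) and A.2(a) give
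$$|\widehat Q_i(t)|\le\mathfrak C(1+R_i\|t\|)^{-\eta}.$$
We may assume that $\gamma+\eta<2\le d$.

Consider the event that the largest jump lies in a bounded shell $i$ and the residual has norm at most $\varepsilon$. By the Mecke formula, its probability is at most
$$\int\mathbb P\big(\|e_k+w\|\le\varepsilon,\ \text{no jump exceeds }2R_i\mid\mathcal F_k\big)\,Q_i(dw).$$
By (3.1), the restriction on the jumps has probability at most $\mathfrak CR_i^\gamma$. Given this restriction, the characteristic function of $e_k$ is bounded by $\mathfrak C(1+R_i\|t\|)^{-\gamma}$, by Lemmas 2.2(b) and A.2(b). For the last shell both bounds hold with no restriction.

Esseen's inequality states that a finite measure $Q$ gives each $\varepsilon$-ball mass at most $\mathfrak C\varepsilon^d\int_{\|t\|\le1/\varepsilon}|\widehat Q(t)|\,dt$. Shell $i$ thus contributes at most
$$\mathfrak CR_i^\gamma\varepsilon^d\int_{\|t\|\le1/\varepsilon}(R_i\|t\|)^{-\gamma-\eta}\,dt\le\mathfrak C\varepsilon^\gamma(\varepsilon/R_i)^\eta.$$
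Summing over $i$ proves the lemma. ∎

The next lemma makes such bounds uniform in the coefficients. In the rest of this section $\mathcal F_k$ also contains the path of $L$ up to time $kh$.

**Lemma 3.4.** Fix $p'$ and $j\geq1$, and let $\varepsilon\ge n^{-\mathfrak C}$. Suppose that $G_k\in\mathcal F_{k+p'}$ and
$$\mathbb P(\|e_k(\Psi,\Psi_0)\|\le2\varepsilon,\ G_k\mid\mathcal F_{k+p'-j})\le\pi$$
for all $k\ge j$ and all $(\Psi,\Psi_0)$. Consider the event that, for some $\|(\Psi,\Psi_0)\|\le n$, both $G_k$ and $\|e_k(\Psi,\Psi_0)\|\le\varepsilon$ hold for at least $K/2$ indices $k$. Its probability is at most $n^{\mathfrak C}(\mathfrak Cn\pi/K)^{K/(4j)}+o(1)$.

*Proof.* With probability tending to one, $\max_k\|Y_k\|\le n$. We may then restrict the coefficients to a deterministic net of $n^{\mathfrak C}$ points, at the price of doubling $\varepsilon$. For large $n$, one residue class modulo $j$ contains at least $l=\lceil K/(4j)\rceil$ of the indices $k\ge j$ in question. For a fixed point of the net, successive conditioning bounds the probability of this by $j\binom nl\pi^l\le j(en\pi/l)^l$. ∎

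For $\gamma<2$ and a fixed $R>0$, call $k$ *quiet* if no jump in $(kh,(k+p)h]$ has norm above $R\varepsilon_n$. Put $z_k=(1;X_{1,k}/\sqrt n;X_{2,k})\in\mathbb R^{N+1}$.

**Lemma 3.5.** For each $\tau>0$ there is a $\chi>0$ such that, for large $n$, the following holds with probability at least $1-\tau$. For every unit vector $v$, fewer than $K/4$ quiet indices satisfy $|v^{\mathsf T}z_k|\le\chi$.

*Proof.* By (3.1), an index is quiet with probability $O(K/n)$, independently of $z_k$. Hence there are $O_p(K)$ quiet indices. The $z_k$ are uniformly tight. For large $R'$, with probability at least $1-\tau/2$, at most $K/8$ quiet indices therefore have $\|z_k\|>R'$. If the assertion fails on this event, there are at least $(K/8)^{N+1}$ tuples of quiet indices with
$$|\det(z_{k_0},\dots,z_{k_N})|\le\chi':=(N+1)R'^N\chi.\tag{3.2}$$
Only $O_p(K^N)$ tuples of quiet indices contain overlapping windows.

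Let $k_i=\lfloor nt_i\rfloor$ with distinct $t_i\in(0,1)$. Conditioning on these indices being quiet amounts to deleting the jumps above $R\varepsilon_n$ from $N+1$ windows. This changes each $z_{k_i}$ by $o_p(1)$. By Lemma A.1, the conditional law of $(z_{k_i})_i$ converges to that of $((1;J(t_i);Z^{(i)}))_i$, where the $Z^{(i)}$ are independent copies of $X_2(0)$, independent of $J$.

The $Z^{(i)}$ have a density, since by Lemma A.2(b) their characteristic function is integrable. So does $(J(t_i))_i$. Hence the limiting determinant is almost surely non-zero. By Fatou's lemma, the expected number of non-overlapping quiet tuples satisfying (3.2), divided by $K^{N+1}$, has an upper limit that tends to zero with $\chi'$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1.*

**Step 1: Principal components.** By Lemma A.1, the sample covariance matrix of $Y$ is $nC_1\mathcal M_nC_1^{\mathsf T}+O_p(1)$, where $\mathcal M_n$ has an almost surely positive definite weak limit. Hence $\mathbb P(\hat c=c)\to1$. By the Davis–Kahan inequality, the projection onto the first $c$ principal components is $P+O_p(n^{-1})$. Moreover, $\Xi=O(n^{-1})$.

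**Step 2: Orders that are not accepted.** If $p'<p$, choose $j$ with $a'hj\ge2$. If $p'\ge p$ and $\gamma\ge2$, take $j=p$. In both cases Lemmas 2.2(b) and A.2(b) bound the characteristic function of $e_k$ given $\mathcal F_{k+p'-j}$ by $\mathfrak C(1+\|t\|)^{-2}$.

By Esseen's inequality, Lemma 3.4 applies with $G_k$ the sure event, $\varepsilon=n^{-1/2}/\log n$ and $\pi=\mathfrak C\varepsilon^2\log(1/\varepsilon)$. Since $n\pi/K\to0$, the order $p'$ is accepted with probability tending to zero. Together with Step 1 this proves the theorem for $\gamma\ge2$. From now on $\gamma<2$.

**Step 3: The true order is accepted.** Under (B3), $L$ is a linear drift plus the sum of its jumps. Let $V_k$ be the sum of the norms of the jumps in $(kh,(k+p)h]$. By Lemma 2.2(a), there are bounded deterministic vectors $\Phi_0$ and $y_0$ with
$$\|e_k(\Phi,\Phi_0)\|+\|(Y_k;\dots;Y_{k+p-1})-y_0-\mathcal OX_k\|\le\mathfrak CV_k.\tag{3.3}$$
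Given that no jump in the window exceeds $\varepsilon$, the mean of $V_k$ is at most $\mathfrak C\varepsilon$. With (3.1) and Markov's inequality, this gives $\mathbb P(V_k\le\varepsilon)\ge\eta\varepsilon^\gamma$.

Disjoint windows are independent. Hence there is a constant $R_0$ such that, with probability tending to one, at least $K$ indices satisfy $\|e_k(\Phi,\Phi_0)\|\le R_0\varepsilon_n$. As $\varepsilon_n=o(n^{-1/2}/\log n)$, we get $\mathbb P(\hat p=p)\to1$. By minimality, at least $K$ indices then satisfy
$$\|e_k(\hat\Phi,\hat\Phi_0)\|\le R_0\varepsilon_n.\tag{3.4}$$

**Step 4: The coefficients.** Apply Lemma 3.4 with $j=p$, $\varepsilon=R_0\varepsilon_n$ and $G_k=\{k\text{ is not quiet}\}$. By Lemma 3.3 we can take $\pi=\mathfrak CR^{-\eta}K/n$. Fix $R$ so large that the resulting bound tends to zero. Then at least $K/2$ of the indices in (3.4) are quiet.

The sum of $V_k$ over all quiet $k$ has mean $O(K\varepsilon_n)$. Given $\tau>0$, there is thus an $R_1$ such that, with probability at least $1-\tau-o(1)$, at least $K/4$ quiet indices satisfy both (3.4) and $V_k\le R_1\varepsilon_n$.

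Write $(\hat\Phi-\Phi)\mathcal O=(E_1,E_2)$, where $E_1$ has $c$ columns, and put
$$\Delta=\big(\hat\Phi_0-\Phi_0+(\hat\Phi-\Phi)y_0,\ \sqrt nE_1,\ E_2\big).$$
At the indices just found, (3.3) and (3.4) give $\|\Delta z_k\|\le\mathfrak C(R_0+R_1)\varepsilon_n(1+\|\Delta\|)$. Lemma 3.5, applied to the direction of the longest row of $\Delta$, gives $\|\Delta z_k\|\ge\chi\|\Delta\|/\sqrt d$ for one of them. Therefore $\Delta=O_p(\varepsilon_n)$, that is,
$$E_1=O_p(r_n),\qquad E_2=O_p(\varepsilon_n).$$

**Step 5: The invariant subspace.** In the basis given by $\mathcal O$, the companion matrix of $\hat\Phi$ is $F+E'$. The first $c$ columns of $E'$ are $O_p(r_n)$, and the others are $O_p(\varepsilon_n)$. The spectra of $F_1$ and $F_2$ stay separated.

By the perturbation theorem for invariant subspaces [24, Section V.2], the dominant invariant subspace is spanned by a matrix $(I_c;Q)$, where $\|Q\|$ is at most a constant times the norm of the lower left block of $E'$. Thus $Q=O_p(r_n)$. In this basis, $\hat C_1=C_1+C_2Q$ and $\hat F_1=F_1+O_p(r_n)$. As $\hat P$ and $\hat\Xi$ do not depend on the basis, the theorem follows. ∎

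## 4 Optimality of the rate

Let $\mathbb P^n_\vartheta$ be the law of $(Y_1,\dots,Y_n)$, and put
$$\underline r_n=\begin{cases}n^{-1/2-1/\gamma}(\log n)^{-(Np+1)/\gamma},&\gamma\le2,\\ n^{-1},&\gamma>2.\end{cases}$$

**Theorem 4.1.** For each $\tau>0$ there is a $\chi>0$ such that $\|\vartheta_n-\vartheta^0\|\le\chi\underline r_n$ implies
$$\limsup_{n\to\infty}\|\mathbb P^n_{\vartheta_n}-\mathbb P^n_{\vartheta^0}\|_{TV}\le\tau.$$

**Corollary 4.2.** There are $\chi>0$ and a local sequence $\vartheta_n$, differing from $\vartheta^0$ only in $C_1$, such that every estimator $\tilde P$ satisfies
$$\liminf_{n\to\infty}\max_{\vartheta\in\{\vartheta^0,\vartheta_n\}}\mathbb P^n_\vartheta\big(\|\tilde P-P\|\ge\chi\underline r_n\big)\ge\frac13.$$
The same holds for $\Xi$, with a sequence differing only in $A_1$. In particular, $\Gamma$ cannot be estimated consistently if $\gamma>2$.

To obtain the corollary, take $\tau=1/3$. Move a column of $C_1$ orthogonally to $\operatorname{span}C_1^0$, or move $A_1$, by a small multiple of $\underline r_n$, and use Le Cam's two-point inequality. The driver and the short-run matrices are the same at both points, so the bound also applies to estimators that know them.

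### 4.1 Proof of Theorem 4.1

We first isolate a smooth component of the noise by varying the sizes of a few jumps. The device is a form of the stratification method of Davydov, Lifshits and Smorodina [3]. What we need is the sharp exponent in (4.1).

**Lemma 4.3.** There are iid pairs $(\mathcal E_k,\zeta_k)$, $k\in\mathbb Z$, with the following properties.

(a) The vector $\zeta_k\in\mathbb R^N$ is independent of $\mathcal E_k$ and has a density $f$ such that $\sqrt f$ is a Schwartz function.

(b) For each $A_1$ near zero, the noise can be realised as $\xi_k=\xi_k^\circ+M_k\zeta_k$, where $\xi_k^\circ$ and $M_k\in\mathbb R^{N\times N}$ are functions of $(\mathcal E_k,A_1)$. As functions of $A_1$, they are bounded and Lipschitz in $L^2$ and in $L^\infty$, respectively.

(c) At $A_1=0$, the variable $s_k=\sigma_{\min}(M_k)$ satisfies
$$\mathbb P(s_k\le\varepsilon)\le\mathfrak C\varepsilon^{a'h}\log^N(1/\varepsilon),\qquad \varepsilon\le1/2.\tag{4.1}$$

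*Proof.* Under (B1), let $\zeta_k$ be standard normal and let $M_k$ be the square root of the covariance matrix of the Gaussian part of $\xi_k$. It is non-singular by (A2).

Otherwise put $\kappa'(\rho)=a'(1-(\rho/\rho_0)^\eta)_+$. Let $(t_i,z_i)$ be Poisson points with intensity $dt\,\kappa'(\rho)\rho^{-1}d\rho\,\sigma(d\theta)$. Attach iid marks $\zeta^{(i)}\in[-1/2,1/2]$ whose density has a smooth square root. The points $(1+\zeta^{(i)})z_i$ have the radial function
$$\mathbb E\,\kappa'\big(\rho/(1+\zeta^{(1)})\big)\le\kappa'(2\rho/3)\le\kappa(\rho,\theta),$$
provided that $\rho_0$ is small. Hence $L$ is the sum of these jumps and an independent Lévy process.

Take $k=1$ and $A_1=0$. The vectors $w_i=e^{A(h-t_i)}Bz_i$, $t_i\in(0,h]$, form a Poisson process with bounded support. By Lemma A.2(a), its intensity $\mathfrak m$ satisfies, for all unit vectors $\lambda$,
$$\mathfrak m(\|w\|>\varepsilon)\le\mathfrak C\log(1/\varepsilon),\qquad \mathfrak m(|\lambda^{\mathsf T}w|>\varepsilon)\ge a'h\log(1/\varepsilon)-\mathfrak C.$$

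Select $N$ points successively, the $j$-th having the largest distance $d_j$ from the span of its predecessors. Let $M_1$ have the selected vectors $e^{A(h-t_i)}Bz_i$ as columns, using the same indices for every $A_1$. Let $\zeta_1$ consist of their marks, and let $\mathcal E_1$ contain everything else. The selection ignores the marks, so (a) and (b) hold.

Gram–Schmidt orthogonalisation writes $M_1$ as the product of an orthogonal matrix, $\operatorname{diag}(d_1,\dots,d_N)$ and a unit triangular matrix with entries bounded by one. Since $d_1\ge\dots\ge d_N$, we get $s_1\ge\eta d_N$.

If $d_N\le\varepsilon$, then for some $j<N$ there are $j$ points of norm above $\varepsilon$ such that every point is within $\varepsilon$ of their span. Choose a unit vector $\lambda$ orthogonal to these $j$ points, as a measurable function of them. No point lies in $\{|\lambda^{\mathsf T}w|>\varepsilon\}$. The Mecke formula gives
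$$\mathbb P(d_N\le\varepsilon)\le\sum_{j<N}\big(\mathfrak C\log(1/\varepsilon)\big)^j\,\mathfrak C\varepsilon^{a'h},$$
which proves (c). ∎

*Proof of Theorem 4.1.*

**Step 1: Cuts.** Call $k$ a *cut* if $s_k$ is maximal in some set of $p$ consecutive indices containing $k$. Declare $k=1$ a cut as well. Let $1=k_1<k_2<\dots$ be the positive cuts. Their gaps $l_i=k_i-k_{i-1}$ are at most $p$.

With $\bar s_k=\max(s_k,\dots,s_{k+p-1})$,
$$\sum_{k_i\le n}s_{k_i}^{-2}\le s_1^{-2}+\sum_{k=2-p}^n\bar s_k^{-2},\qquad \mathbb P(\bar s_k\le\varepsilon)\le\mathfrak C\varepsilon^{a'ph}\log^{Np}(1/\varepsilon).$$
If $\gamma>2$, then $\mathbb E\bar s_k^{-2}<\infty$. If $\gamma\le2$, put $\varepsilon_*=\sqrt n\,\underline r_n$. Then $n\mathbb P(\bar s_k\le\varepsilon_*)\to0$ and
$$n\,\mathbb E[\bar s_k^{-2};\bar s_k>\varepsilon_*]\le\mathfrak Cn\varepsilon_*^{\gamma-2}(\log n)^{Np+1}=\mathfrak C\varepsilon_*^{-2}.$$
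In either case,
$$\sum_{k_i\le n}s_{k_i}^{-2}=O_p\big(1/(n\underline r_n^2)\big).\tag{4.2}$$

**Step 2: A larger experiment.** Let $\mathcal G$ be generated by $X_0$, all $\mathcal E_k$, and all $\zeta_k$ with $k\notin\{k_1,k_2,\dots\}$. The law of these variables does not depend on $\vartheta$. Given $\mathcal G$, the $\zeta_{k_i}$ are iid with density $f$. Define
$$U_i=\mathbf 1\otimes\mu+\mathcal OX_{k_i}+N_i,$$
where block $j=0,\dots,p-1$ of $N_i$ is $\sum_tCF^{k_i+j-t}\xi_t$, summed over $k_i<t\le\min(k_i+j,k_{i+1}-1)$.

The vector $N_i$ is $\mathcal G$-measurable. Because $l_{i+1}\le p$, the first $l_{i+1}$ blocks of $U_i$ are $Y_{k_i},\dots,Y_{k_{i+1}-1}$. The data are therefore a function of $(\mathcal G,(U_i)_{k_i\le n})$, and this function does not depend on $\vartheta$. It suffices to bound the total variation distance in this larger experiment.

For $i\ge2$, the state equation gives
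$$\begin{aligned}U_i&=m_i(\vartheta)+\mathcal OM_{k_i}\zeta_{k_i},\\ m_i(\vartheta)&=\mathbf 1\otimes\mu+\mathcal OF^{l_i}\mathcal O^{-1}(U_{i-1}-\mathbf 1\otimes\mu-N_{i-1})+\mathcal OG_i+N_i,\end{aligned}\tag{4.3}$$
where $G_i=\xi^\circ_{k_i}+\sum_{k_{i-1}<t<k_i}F^{k_i-t}\xi_t$ is $\mathcal G$-measurable. For $i=1$ we have $m_1(\vartheta)=\mathbf 1\otimes\mu+\mathcal O(FX_0+\xi_1^\circ)+N_1$.

**Step 3: Comparison of the transition laws.** Under $\vartheta^0$, the maxima of $\|U_i\|$, $\|N_i\|$ and $\|G_i\|$ over $k_i\le n$ are $O_p(\sqrt n)$. The deterministic matrices in (4.3) are smooth in $\vartheta$. By Lemma 4.3(b), passing from $\vartheta^0$ to $\vartheta_n$ with $U_{i-1}$ held fixed thus changes $m_i$ and $\mathcal OM_{k_i}$ by at most $\|\vartheta_n-\vartheta^0\|O_p(\sqrt n)$. This is uniform in $i$ and in the sequence $\vartheta_n$.

By Lemma 4.3(a), the Hellinger distance between the laws of $\zeta$ and $(I+T)\zeta+t$ is at most $\mathfrak C(\|T\|+\|t\|)$. Multiply (4.3) by the inverse of $\mathcal OM_{k_i}$, taken at $\vartheta^0$. The squared Hellinger distances between the two transition laws then sum to at most
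$$\|\vartheta_n-\vartheta^0\|^2\,O_p(n)\sum_{k_i\le n}s_{k_i}^{-2}=\chi^2O_p(1),$$
by (4.2). Lemma A.3 completes the proof. ∎

## 5 Efficient estimation for $\gamma>2$

In this section $\gamma>2$, $A_1=0$ and $\mathbb E\|L(1)\|^4<\infty$. We use the customary normalisation $C_1^0=(I_c;\beta)$ and write $Y_k=(x_k;y_k)$ accordingly. For $b=(b_1,b_2)\in\mathbb R^{r\times(c+1)}$, let $\vartheta_n(b)$ be given by
$$\beta_n=\beta+b_1/n,\qquad\mu_n=\mu^0+(0;b_2)/\sqrt n.$$
The law of $(x_k)$ does not depend on $b$.

### 5.1 The information matrix and the estimator

Put $C_u=(-\beta,I_r)C_2$ and consider the stationary sequence
$$w_k=(v_k;u_k),\qquad v_k=x_k-x_{k-1},\qquad u_k=C_uX_{2,k}.$$
Its partial sums differ by $O_{L^2}(1)$ from those of $G\xi_k$, where $G=\operatorname{diag}(I_c,C_u(I-F_2)^{-1})$. By (A2) and (A3), its long-run covariance matrix $\Omega$ is therefore non-singular. Put $\Omega_{u\cdot v}=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}$.

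Form a list of functions, beginning with the $d$ coordinates of $w_0$. Continue with all functions $\cos(\sum_jt_j^{\mathsf T}w_{-j})$ and $\sin(\sum_jt_j^{\mathsf T}w_{-j})$, where the sums are finite, $j\geq0$ and the $t_j$ are rational. Allowing repetitions, arrange that the $i$-th function uses at most $i$ lags and has $\sum_j\|t_j\|\le i$.

For $g$ in the span of this list, let $\Omega(g)$ be the long-run variance of its time shifts $g_k$. Let $D(g)\in\mathbb R^{1\times r}$ be the derivative of $\mathbb Eg$ when the same vector is added to every $u_k$. Define $\mathcal I$ by
$$\delta^{\mathsf T}\mathcal I\delta=\sup_g\{2D(g)\delta-\Omega(g)\},\qquad\delta\in\mathbb R^r.\tag{5.1}$$

The estimator uses a growing number of moment functions, an idea due to Newey [18] for iid regression. Let $\varphi$ be the vector of the first $q=d+\lfloor\log n\rfloor$ functions, and let $H=\lfloor n^{2/3}\rfloor$.

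1. Regress $y_k$ on $(1,x_k)$ by least squares, with slope $\tilde\beta$. Obtain $\hat w_k$ by substituting the residuals for $u_k$.
2. For $1\le j<\lfloor n/H\rfloor$, let $\bar\varphi_j$ be the average of $\varphi(\hat w_k,\hat w_{k-1},\dots)$ over $jH<k\le(j+1)H$.
3. Let $\hat\Sigma$ be $H$ times the sample covariance matrix of the $\bar\varphi_j$. Let $\hat D$ be the sample average, over these blocks, of the derivative that defines $D(\varphi)$. Let $\hat\Pi$ be the slope in the regression of $\bar\varphi_j$ on $(1,x_{jH})$.
4. Put $\hat{\mathcal I}=\hat D^{\mathsf T}(\hat\Sigma+I_q/q)^{-1}\hat D$ and
$$\hat\beta=\tilde\beta+\hat{\mathcal I}^{-1}\hat D^{\mathsf T}(\hat\Sigma+I_q/q)^{-1}\hat\Pi.$$

Let $\hat{\mathcal M}=Hn^{-2}\sum_j(x_{jH}-\bar x)(x_{jH}-\bar x)^{\mathsf T}$, where $\bar x$ is the mean of the $x_{jH}$. Let $\mathcal M$ be as in Lemma A.1, and let $\mathcal Z$ have the conditional law $N(0,\mathcal M^{-1}\otimes\mathcal I^{-1})$ given $\mathcal M$.

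**Theorem 5.1.**

(a) The matrix $\mathcal I$ is finite and $\mathcal I\ge\Omega_{u\cdot v}^{-1}$. Equality holds if $L$ is a Brownian motion, and fails if $(u_k)$ is not Gaussian.

(b) Under $\vartheta_n(b_n)$ with $b_n$ bounded,
$$n\operatorname{vec}(\hat\beta-\beta_n)\xrightarrow{w}\mathcal Z,\qquad(\hat{\mathcal M}\otimes\hat{\mathcal I})^{1/2}\,n\operatorname{vec}(\hat\beta-\beta_n)\xrightarrow{w}N(0,I_{rc}).$$

(c) Suppose that $L$ is *two-sided*, meaning that (B1) holds or that $\sigma$ has symmetric support. For every estimator $\beta_n^*$ and every bounded, continuous, symmetric and quasi-convex loss $\ell$,
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|b\|\le R}\mathbb E_{\vartheta_n(b)}\,\ell\big(n\operatorname{vec}(\beta_n^*-\beta_n)\big)\ge\mathbb E\ell(\mathcal Z).$$
By (b), $\hat\beta$ attains this bound.

The bound in (c) applies to estimators that know the driver and the short-run matrices. Gaussian-optimal procedures that fit a constant have $\Omega_{u\cdot v}$ in place of $\mathcal I^{-1}$; compare [20].

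### 5.2 Proof of Theorem 5.1(a)

We use the cuts of Section 4 on all of $\mathbb Z$, without the extra cut at $1$. For a cut $k$, let $l(k)$ be the distance to the previous cut. Define $S_k\in\mathbb R^r$ by $S_k=0$ if $k$ is not a cut, and otherwise by
$$S_k^{\mathsf T}\delta=-\nabla\log f(\zeta_k)^{\mathsf T}M_k^{-1}(I-F^{l(k)})x_\delta,\qquad x_\delta=\mathcal O^{-1}(\mathbf 1\otimes(0;\delta)).$$
The $S_k$ are stationary, centred and uncorrelated. They are square integrable because $\mathbb E\bar s_k^{-2}<\infty$. Each $S_k$ depends only on $(\mathcal E_j,\zeta_j)$ with $|j-k|\le2p$.

**Lemma 5.2.** We have $D(g)=\sum_{k\in\mathbb Z}\mathbb E[gS_k^{\mathsf T}]$, and the series converges absolutely.

*Proof.* Integrate by parts in $\zeta_k$. This shows that $\mathbb E[gS_k^{\mathsf T}\delta]$ is the mean derivative of $g$ when $\xi_k$, if $k$ is a cut, is moved in the direction $(I-F^{l(k)})x_\delta$. These derivatives vanish for $k>0$ and decay geometrically as $k\to-\infty$.

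Make this move at all cuts after a given cut $k_*$. The effects telescope. At a later time $t$, whose most recent cut is $k$, the state moves by $F^{t-k}x_\delta-F^{t-k_*}x_\delta$. Since $t-k<p$, the first term moves $Y_t$ by $(0;\delta)$. As $k_*\to-\infty$, the effect of the second term on $Y_t$ tends to a constant vector in $\operatorname{span}C_1$, which does not affect $w_t$. ∎

Thus $D(g)\delta$ is the long-run covariance of $g_k$ and $S_k^{\mathsf T}\delta$. By the Cauchy–Schwarz inequality, (5.1) is at most $\mathbb E(S_0^{\mathsf T}\delta)^2$.

Let $\Sigma$ be the long-run covariance matrix of $\varphi$, and put
$$D=D(\varphi),\qquad W_q=(\Sigma+I_q/q)^{-1}D,\qquad\mathcal I_q=D^{\mathsf T}W_q.$$
Then $\delta^{\mathsf T}\mathcal I_q\delta=\max_t\{2t^{\mathsf T}D\delta-t^{\mathsf T}\Sigma t-\|t\|^2/q\}$ increases to (5.1). So $\mathcal I=\lim\mathcal I_q$ is a finite matrix.

Among linear $g$, the supremum in (5.1) is $\delta^{\mathsf T}\Omega_{u\cdot v}^{-1}\delta$. It is attained at $\lambda^{\mathsf T}w_0$ with $\lambda=\Omega^{-1}(0;\delta)$. This function is a global maximiser if and only if its long-run covariance with every $g$ equals $D(g)\delta$. For Brownian $L$ that holds by Gaussian integration by parts.

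Conversely, suppose that it holds for all $\delta$. Take $g=\exp(iT\,t^{\mathsf T}w_0)$ with $T>0$ and $t$ rational. Write $t^{\mathsf T}w_0=\int f_0^{\mathsf T}dL$, and let $f_1$ be the periodic kernel of $\sum_k\lambda^{\mathsf T}G\xi_k$. Let $\Sigma_G$ be the Gaussian covariance matrix of $L$. By infinite divisibility $\mathbb Eg\ne0$, and the Lévy–Khintchine formula turns the identity into
$$\int f_1^{\mathsf T}\Sigma_Gf_0\,ds+\iint f_1^{\mathsf T}z\,\frac{e^{iTf_0^{\mathsf T}z}-1}{iT}\,\nu(dz)\,ds=t^{\mathsf T}(0;\delta).$$
By dominated convergence, the double integral tends to $0$ as $T\to\infty$. As $T\to0$ it tends to $\lambda^{\mathsf T}\Omega_\nu t$, where $\Omega_\nu$ is the jump part of $\Omega$. Hence $\Omega_\nu\lambda=0$, which means that
$$\lambda_v^{\mathsf T}B_1z+\lambda_u^{\mathsf T}C_u(I-F_2)^{-1}e^{A_2s}B_2z=0$$
for $\nu$-almost every $z$ and, by analyticity, for all $s$. Subtracting the equation at $s+h$ gives $\lambda_u^{\mathsf T}C_ue^{A_2s}B_2z=0$. Since $\lambda_u=\Omega_{u\cdot v}^{-1}\delta$ is arbitrary, no jump affects $u$. So $u$ is Gaussian. ∎

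### 5.3 Proof of Theorem 5.1(b)

We have $W_q^{\mathsf T}\Sigma W_q=\mathcal I_q-W_q^{\mathsf T}W_q/q$. Inserting $g=\delta^{\mathsf T}W_q^{\mathsf T}\varphi$ in (5.1) gives $W_q^{\mathsf T}W_q/q\le\mathcal I-\mathcal I_q\to0$. Moreover, $\Sigma W_q=D-W_q/q$, and the first $c$ rows of $D$ vanish. Hence
$$W_q^{\mathsf T}\Sigma W_q\to\mathcal I,\qquad\text{and the first }c\text{ rows of }\Sigma W_q\text{ tend to }0.\tag{5.2}$$

Write $O^*(x)$ for $O_p(q^{\mathfrak C}x)$. Resampling the noise up to time $k-l$ changes $\varphi_k$ and its derivative by at most $q^{\mathfrak C}e^{-\eta(l-q)_+}$ in $L^4$. Let $R_j$ be the conditional expectation of the $j$-th block sum of $\varphi_k-\mathbb E\varphi$, given the $\xi_k$ of that block. The $R_j$ are iid and differ from the block sums by at most $q^{\mathfrak C}$ in $L^4$. Burkholder's inequality, applied as in Wu [25], gives
$$\|R_j\|_{L^4}\le q^{\mathfrak C}\sqrt H,\qquad\|H^{-1}\operatorname{Cov}(R_j)-\Sigma\|\le q^{\mathfrak C}H^{-1/2}.\tag{5.3}$$

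By Lemma A.1, $\tilde\beta-\beta_n=O_p(n^{-1})$. On block $j$ and its $q$ preceding times, the residual minus $u_k$ therefore equals
$$\delta_j=(\beta_n-\tilde\beta)x_{jH}+\delta_*,$$
up to an error with root mean square $O^*(\sqrt H/n)$ over all blocks. Here $\delta_*$ does not depend on $j$, and $\max_j\|\delta_j\|=O_p(n^{-1/2})$. The block averages of the derivative of $\varphi$ are $D+O^*(H^{-1/2})$ in root mean square. Taylor's formula gives
$$\bar\varphi_j=\mathbb E\varphi+R_j/H+D\delta_j+\varrho_j,$$
where the $\varrho_j$ have root mean square $O^*(n^{-2/3})$.

There are about $n^{1/3}$ blocks. It follows that $\hat\Sigma-\Sigma$ and $\hat D-D$ are $O^*(n^{-1/6})$, and that
$$n\hat\Pi=nD(\beta_n-\tilde\beta)+\frac1n\sum_jR_j(x_{jH}-\bar x)^{\mathsf T}\hat{\mathcal M}^{-1}+O^*(n^{-1/6}).$$
The regularised inverses have norm at most $q^{\mathfrak C}$. Thus $\hat{\mathcal I}\to\mathcal I$ in probability, and
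$$n(\hat\beta-\beta_n)=\mathcal I_q^{-1}\frac1n\sum_jW_q^{\mathsf T}R_j(x_{jH}-\bar x)^{\mathsf T}\hat{\mathcal M}^{-1}+o_p(1).$$

By (5.3), Lyapunov's condition holds for the iid pairs formed by $W_q^{\mathsf T}R_j/\sqrt n$ and the block sums of $\xi_{1,k}/\sqrt n$. By (5.2), their partial sums converge to independent Brownian motions $W$ and $J$, where $W$ has covariance $\mathcal I$. Since $x_{jH}$ precedes block $j$, the stochastic integrals converge as well (Kurtz and Protter [15]). The limit is $\mathcal I^{-1}\int_0^1dW\,(J-\bar J)^{\mathsf T}\mathcal M^{-1}$, jointly with $\hat{\mathcal M}\to\mathcal M$. Conditioning on $J$ proves (b). ∎

### 5.4 Proof of Theorem 5.1(c)

We reveal the hidden state $Z_k=X_{2,k}$ at widely spaced times and show that this adds no information to first order. In this subsection $H$ is a free block length, and $\mathcal F_k$ also contains $(\mathcal E_j,\zeta_j)$ for $j\le k$.

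**Lemma 5.3.** The vector $\xi_1$ has an everywhere positive density. Moreover, for every $H$, every $l\geq0$ and every bounded function $g$ of $(w_1,\dots,w_H)$,
$$\|\mathbb E[g\mid\mathcal F_{-l}]-\mathbb Eg\|_{L^2}\le\mathfrak C\|g\|_\infty e^{-\eta l}.\tag{5.4}$$

*Proof.* Positivity is clear under (B1). Otherwise write $\xi_1$ as a sum of two iid vectors, each driven by a copy of $L(\cdot/2)$. By Lemma 4.3, the first has a lower semicontinuous density, which is bounded below on some ball. The support of the second is stable under adding points from the support of its Lévy measure. These points include all small multiples of $\pm e^{As}B\theta$, $\theta\in\operatorname{supp}\sigma$, and they span $\mathbb R^N$. So the second vector has full support, and positivity follows.

Changing $Z_0$ from $z$ to $z'$ has the same effect on $(v_1,Z_1)$, and hence on $g$, as shifting $\xi_1$ by a vector of norm at most $\mathfrak C\|z-z'\|$. By Lemma 4.3, the total variation cost of this shift is at most $\mathbb E\min(1,\mathfrak C\|z-z'\|/s_1)\le\mathfrak C\|z-z'\|^\eta$. Resampling $Z_{-l}$ changes $Z_0$ by a geometrically small amount in $L^2$, which gives (5.4). ∎

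For $i<j$, define
$$S_{i,j}=\sum_{i+2p<k\le j-2p}S_k,\qquad\mathcal D_{i,j}=\sigma(Z_i,w_{i+1},\dots,w_j,Z_j),\qquad T_{i,j}=\mathbb E[S_{i,j}\mid\mathcal D_{i,j}].$$
The sum $S_{i,j}$ depends only on the noise in $(i,j]$. Consider a partition of time into consecutive blocks. By the Markov property, the sums $S_{i,j}$ are independent given all the $\mathcal D_{i,j}$, with conditional means $T_{i,j}$. These means are uncorrelated, because $\mathbb E[T_{i,j}\mid\mathcal F_i]=\mathbb E[S_{i,j}\mid Z_i]=0$.

**Lemma 5.4.** $H^{-1}\operatorname{Cov}(T_{0,H})\to\mathcal I$ as $H\to\infty$.

*Proof.* Fix $\delta$, write $S$ and $T$ for $\delta^{\mathsf T}S$ and $\delta^{\mathsf T}T$, and put $t_H=\mathbb ET_{0,H}^2$.

**Step 1: The limit exists.** Partition $(0,n]$ into blocks of length $H$ and a remainder. Revealing the states at the block ends can only increase the variance of a conditional mean. The omitted scores have total variance $O(n/H+H)$. Hence
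$$\limsup_n\sqrt{t_n/n}\le(\sqrt{t_H}+\mathfrak C)/\sqrt H$$
for every $H$, and $t=\lim t_H/H$ exists.

By Lemma 5.2, the covariance of $T_{0,H}$ with the sum of those shifts $g_k$ that depend only on $w_1,\dots,w_H$ is $HD(g)\delta+o(H)$. Thus $t\ge2D(g)\delta-\Omega(g)$ for every $g$, and so $t\ge\delta^{\mathsf T}\mathcal I\delta$.

**Step 2: The boundary states can be removed.** The Markov property gives $\mathbb E[T_{1,H-1}\mid\mathcal D_{0,H}]=T_{0,H}+O_{L^2}(1)$. By Pythagoras' theorem and Step 1,
$$\|T_{0,H}-T_{1,H-1}\|_{L^2}=o(\sqrt H).\tag{5.5}$$
Write $T_{0,H}=f_H(w^\circ,V)$ with $w^\circ=(u_1,w_2,\dots,w_{H-1})$ and $V=(Z_0,v_1,v_H,Z_H)$. Both $w^\circ$ and $T_{1,H-1}$ are $\mathcal D_{1,H-1}$-measurable. Given this $\sigma$-field, $V$ has a density of the form
$$f_-(Z_0,v_1\mid Z_1)\,f_+(v_H,Z_H\mid Z_{H-1}).$$
The two factors are positive by Lemma 5.3, and they do not depend on $H$.

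Now replace $V$ by an independent standard normal vector $V'$. The likelihood ratio of the new law to the old one is a product of two finite factors. Under the new law, the distribution of each factor does not depend on $H$. The new laws are therefore contiguous to the old ones, and (5.5) gives
$$f_H(w^\circ,V')-T_{1,H-1}=o_p(\sqrt H).$$
By Fubini's theorem, we can replace $V'$ by suitable constants. Using (5.5) once more, $T_{0,H}/\sqrt H$ is within $o_p(1)$ of a function of $w_1,\dots,w_H$ alone.

**Step 3: The reverse inequality.** The variables $S_{0,H}^2/H$ are uniformly integrable, by the central limit theorem for finitely dependent sequences and convergence of their means. Hence so are $T_{0,H}^2/H$.

Fix $\varepsilon>0$. By truncation and the Stone–Weierstrass theorem, there are trigonometric polynomials $g^H(w_1,\dots,w_H)$ with rational frequencies, bounded uniformly in $H$, such that
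$$\|g^H-T_{0,H}/\sqrt H\|_{L^2}\le\varepsilon\quad\text{for large }H.$$
In Lemma 5.2, the terms with $k>H$ vanish for $g^H$. By (5.4), the other terms not contained in $S_{0,H}$ sum to $O(1)$. Therefore
$$D(g^H)\delta=\mathbb E[g^HT_{0,H}]+O(1)\ge\sqrt H\,\big(t-\varepsilon\sqrt t-o(1)\big).$$

Split the shifts of $g^H$ into residue classes modulo $H+\lceil\sqrt H\rceil$. By (5.4), the covariances of one term with the others in its class sum to $o(1)$. Minkowski's inequality over the classes gives $\Omega(g^H)\le H((\sqrt t+\varepsilon)^2+o(1))$. Insert $g^H/\sqrt H$ in (5.1), let $H\to\infty$, and then let $\varepsilon\to0$. We obtain $\delta^{\mathsf T}\mathcal I\delta\ge t$. ∎

*Proof of Theorem 5.1(c).* Let $H=H_n\to\infty$ slowly, as specified in Step 2, and extend the sample to a multiple of $H$. Put
$$z_j=(x_{jH}/\sqrt n;1),\qquad\mathcal Q_n=\frac Hn\sum_jz_jz_j^{\mathsf T},\qquad\mathcal I^*=\mathbb ES_0S_0^{\mathsf T}.$$

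**Step 1: The experiment of Section 4.** For every $C_1$, the matrix $\mathcal OF\mathcal O^{-1}$ fixes the vectors $\mathbf 1\otimes C_1x$. Between $\vartheta^0$ and $\vartheta_n(b)$, this matrix and $\mathcal OM_k$ change by $O(n^{-1})$. If the cut $k_i$ lies in $(jH,(j+1)H]$, then under $\vartheta^0$
$$U_{i-1}=\mathbf 1\otimes(\mu^0+C_1^0x_{jH})+o_p(\sqrt n),$$
uniformly in $i\ge2$. The maxima of $\|N_i\|$ and $\|G_i\|$ are also $o_p(\sqrt n)$. Thus (4.3) gives, uniformly,
$$m_i(\vartheta_n(b))-m_i(\vartheta^0)=n^{-1/2}\mathcal O(I-F^{l_i})x_{bz_j}+o_p(n^{-1/2}).$$

We use the standard quadratic expansion of likelihood ratios [8, 14]. Suppose that the transition laws belong to a family that is differentiable in quadratic mean, with predictable parameters $t_i$ satisfying $\max\|t_i\|=o_p(1)$ and $\sum\|t_i\|^2=O_p(1)$. Then the log-likelihood ratio is the sum of the linear score terms, minus half the sum of their conditional variances, plus $o_p(1)$.

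Here the family consists of the affine images of $f$, and the conditions follow from $\mathbb E\bar s_k^{-2}<\infty$. The remainders above, the first two cuts and the $4p$ boundary terms in each block have total conditional variance $o_p(1)$. With the ergodic theorem, the likelihood ratio $\mathcal L_n$ satisfies
$$\log\mathcal L_n=\frac1{\sqrt n}\sum_jS_{jH,(j+1)H}^{\mathsf T}\,bz_j-\frac12\operatorname{tr}(b^{\mathsf T}\mathcal I^*b\,\mathcal Q_n)+o_p(1).\tag{5.6}$$

By Lemma 5.2, the long-run covariance of $S_k$ and $v_k$ is $D(v_0)=0$. Their normalised partial sums therefore converge to independent Brownian motions. By [15], $\mathcal L_n$ converges weakly to a positive variable with conditional mean one given $J$. So the alternatives are contiguous, and $(\mathcal L_n)$ is uniformly integrable.

**Step 2: Loss of information.** We follow the method of Le Cam and Yang [16]. Let $\mathcal D$ be generated by $X_0$ and all $\mathcal D_{jH,(j+1)H}$. We regard these variables as statistics of the large experiment, computed by the formulas valid at $\vartheta^0$. The data are $\mathcal D$-measurable.

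Given $\mathcal D$, the vectors $S_{jH,(j+1)H}-T_{jH,(j+1)H}$ are independent and centred. For fixed $H$, their conditional covariance matrices obey the ergodic theorem, and their conditional Lindeberg sums tend to zero. Let $H_n$ grow so slowly that both statements remain true. By Lemma 5.4, the mean conditional covariance divided by $H$ tends to $\mathcal I^*-\mathcal I$.

Given $\mathcal D$, the contribution of these vectors to (5.6) is thus asymptotically normal with variance $\operatorname{tr}(b^{\mathsf T}(\mathcal I^*-\mathcal I)b\,\mathcal Q_n)$. Uniform integrability allows us to integrate it out:
$$\log\mathbb E[\mathcal L_n\mid\mathcal D]=\operatorname{tr}(b^{\mathsf T}\Delta_n)-\frac12\operatorname{tr}(b^{\mathsf T}\mathcal Ib\,\mathcal Q_n)+o_p(1),\qquad\Delta_n=\frac1{\sqrt n}\sum_jT_{jH,(j+1)H}\,z_j^{\mathsf T}.$$

The martingale sums $\Delta_n$ are tight. Let $(\Delta,\mathcal Q)$ be a weak limit point of $(\Delta_n,\mathcal Q_n)$. The law of $\mathcal Q_n$ does not depend on $b$, so Le Cam's third lemma yields
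$$\mathbb E\big[\exp\operatorname{tr}(b^{\mathsf T}\Delta)\mid\mathcal Q\big]=\exp\big(\tfrac12\operatorname{tr}(b^{\mathsf T}\mathcal Ib\,\mathcal Q)\big)\quad\text{for all }b.$$
Hence the experiment $\mathcal D$ is locally asymptotically mixed normal with information $\mathcal Q\otimes\mathcal I$, where $\mathcal Q=\int_0^1(J;1)(J;1)^{\mathsf T}dt$.

In such an experiment, the local asymptotic minimax risk is at least the risk of a centred mixed normal vector whose conditional covariance is the inverse information (Jeganathan [13]). The $b_1$-block of this inverse is $\mathcal M^{-1}\otimes\mathcal I^{-1}$, which proves (c). ∎

## 6 Conclusion

The product $aph$ decides how well the cointegration space of a sampled MCARMA process can be estimated. Below the threshold $2$, a few quiet windows are more informative than all second moments together, and every exponent greater than one occurs. Above the threshold, the classical rate is optimal, and for two-sided drivers the best constant can be attained without knowing the driver.

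Some questions remain open. For $\gamma\le2$ our bounds differ by a power of $\log n$, and we have not derived a limit distribution. Assumption (A3) excludes unequal observability indices. Assumption B excludes, among others, compound Poisson drivers and multivariate drivers whose small jumps concentrate on the coordinate axes. Finally, the fast rates are proved for observations without measurement error, and we have not studied finite-sample behaviour.

## Appendix A: Auxiliary results

**Lemma A.1.** Along a local sequence the following hold.

(a) $X_{1,\lfloor n\cdot\rfloor}/\sqrt n\xrightarrow{w}J$, where $dJ=\Gamma J\,dt+dW_1$, $J(0)=0$, and $W_1$ is a non-singular Brownian motion. With $\bar J=\int_0^1J\,dt$, the matrix $\mathcal M=\int_0^1(J-\bar J)(J-\bar J)^{\mathsf T}dt$ is almost surely positive definite.

(b) $n^{-1/2}\sum_{k\le n}X_{2,k}$ and $n^{-1}\sum_{k\le n}X_{1,k}X_{2,k}^{\mathsf T}$ are $O_p(1)$.

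(c) For distinct $t_i>0$, the vectors $X_{2,\lfloor nt_i\rfloor}$ are asymptotically independent of each other and of $J$.

*Proof.* Part (a) follows from Donsker's theorem and continuous mapping. Here $B_1$ has full row rank by (A2), and $\operatorname{Cov}L(1)$ is non-singular by Assumption B.

For (b), insert $X_{2,k}=(I-F_2)^{-1}(\xi_{2,k+1}+X_{2,k}-X_{2,k+1})$. The first term gives a martingale, and the others are summed by parts.

For (c), up to $o_p(1)$ the vector $X_{2,k}$ depends only on the last $\lceil\sqrt n\rceil$ noise variables. Their contribution to $X_1/\sqrt n$ is negligible. ∎

**Lemma A.2.** The following bounds are uniform for $A_1$ near zero.

(a) If $\nu$ has polar form, then for all unit vectors $\lambda\in\mathbb R^N$,
$$\int_0^h\sigma\big(|\lambda^{\mathsf T}e^{As}B\theta|\le\varepsilon\big)\,ds\le\mathfrak C\varepsilon^\eta.$$
In particular, $\int_0^h\!\int\log|\lambda^{\mathsf T}e^{As}B\theta|\,\sigma(d\theta)\,ds\ge-\mathfrak C$.

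(b) For all $\lambda\in\mathbb R^N$, $|\mathbb Ee^{i\lambda^{\mathsf T}\xi_1}|\le\mathfrak C(1+\|\lambda\|)^{-a'h}$. Under (B3), if the jumps of norm above $R\le1$ are deleted, the bound is $\mathfrak C(1+R\|\lambda\|)^{-ah}$.

*Proof.* (a) Put $g(s)=B^{\mathsf T}e^{A^{\mathsf T}s}\lambda$. By controllability, $\max_{j<N}\|g^{(j)}(s)\|$ is uniformly bounded below, and all derivatives up to order $N$ are bounded above. Hence $[0,h]$ splits into a bounded number of intervals, on each of which one derivative of order less than $N$ of one component is bounded away from zero.

The elementary sublevel estimate for such functions gives $\operatorname{Leb}(\|g\|\le\sqrt\varepsilon)\le\mathfrak C\varepsilon^{1/(2N)}$. Outside this set, apply the condition on $\sigma$ with $\sqrt\varepsilon$ in place of $\varepsilon$.

(b) Under (B3), for all real $x$,
$$\int_0^R(1-\cos\rho x)\,\kappa(\rho,\theta)\frac{d\rho}\rho\ge a\log(R|x|)-\mathfrak C.$$
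Put $x=\lambda^{\mathsf T}e^{As}B\theta$, integrate using (a), and apply the Lévy–Khintchine formula. Under (B2), use $\kappa\ge a'$ near zero in the same way. Under (B1), the Gaussian part of $\xi_1$ is non-singular. ∎

**Lemma A.3.** Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence with the same initial law. Let $\mathcal H$ be the sum, over the transitions, of one minus the Hellinger affinity of the two conditional laws. For every $\tau\in(0,1)$,
$$\|\mathbb P-\mathbb Q\|_{TV}\le2\sqrt{2\tau}+\mathbb P(\mathcal H>\tau).$$

*Proof.* Let $\mathbb Q'$ use the transitions of $\mathbb Q$ as long as the partial sum of $\mathcal H$, including the current term, is at most $\tau$. Afterwards it uses those of $\mathbb P$. Backward induction shows that the affinity of $\mathbb P$ and $\mathbb Q'$ is at least $1-\tau$, so $\|\mathbb P-\mathbb Q'\|_{TV}\le\sqrt{2\tau}$. The laws $\mathbb Q$ and $\mathbb Q'$ agree on $\{\mathcal H\le\tau\}$. Therefore
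$$\|\mathbb Q-\mathbb Q'\|_{TV}\le\mathbb Q'(\mathcal H>\tau)\le\mathbb P(\mathcal H>\tau)+\sqrt{2\tau}.\qquad∎$$
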